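\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\C}{\mathbb{C}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\begin{center}
\large
{\bf A SHORT PROOF OF MELMAN'S EIGENVALUE BOUNDS\\ FOR MATRIX POLYNOMIALS IN GENERALIZED BASES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Melman showed that the eigenvalues of a matrix polynomial in a generalized basis lie in a union of disks, and he determined how many lie in each component. We prove the full theorem in two paragraphs, without Rouch\'e's theorem, contours, or the continuity of roots.
\vskip 0.15cm
{\bf AMS(MOS) subject classification :} 12D10, 15A18, 30C15
\end{abstract}

\section{Introduction}

The eigenvalues of an $m\times m$ matrix polynomial $P$ with nonsingular leading coefficient are the zeros of $\det P(z)$. We always count zeros with multiplicity. Applications of such eigenvalues are surveyed in~\cite{TM}, and many bounds for them, in the power basis, are compared in~\cite{HT}.

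Melman~\cite[Theorem~2.1]{Melman} obtained inclusion regions for a wide class of other bases, extending the scalar Theorems~8.4.6 and~8.6.3 of~\cite{RS}. His result has two parts: the eigenvalues lie in a union of disks, and the number in each component can be read off from the basis. The second part is the delicate one. His proof enlarges the disks by $\varepsilon$, applies a matrix version of Rouch\'e's theorem~\cite{BNS,Pellet} on the boundary of an enlarged component, and lets $\varepsilon\to0$. It also takes this boundary to be a simple closed curve, which it need not be (see Example~1). We know of no other proof of the theorem in the literature.

The standard alternative to Rouch\'e's theorem is Gershgorin's idea~\cite{G} of deforming the problem linearly into a trivial one. Bindel and Hood~\cite[Lemma~2.1 and Theorem~3.1]{BH} use it for analytic matrix functions, and keep track of the count by a winding number. For Gershgorin's own theorem, Li and Zhang~\cite{LZ} give three rigorous ways to finish the argument: by Kato's continuous selection of eigenvalues, by uniform continuity of the spectrum in the matching distance, and by the argument principle. Each rests on a separate theorem, and the last also needs a suitable contour.

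We keep Gershgorin's deformation and a condensed form of Melman's estimate, but need none of these tools. The count follows from the observation that the polynomials with a given distribution of zeros over two disjoint compact sets form a compact set themselves. This uses only that coefficients depend continuously on zeros, which is evident from multiplying out. The same fact, together with compactness, underlies topological proofs of the continuity of roots, such as those in~\cite{CM,HM}; here we apply it directly to the count. Beyond the triangle inequality, our proof needs only the fundamental theorem of algebra and the preservation of compactness and connectedness by continuous maps.

Fix a vector norm on $\C^m$ and give matrices the induced norm. One definition is required.

\begin{definition}[Cauchy radius]
Let $n\ge1$ and $A_0,\dots,A_n\in\C^{m\times m}$, with $A_n$ nonsingular. The Cauchy radius $\rho$ of $\sum_{j=0}^nA_jz^j$ is the positive zero of
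\[
h(x)=\|A_n^{-1}\|^{-1}-\sum_{j=0}^{n-1}\|A_j\|\,x^{j-n}\qquad(x>0).
\]
If $A_0=\dots=A_{n-1}=0$, we put $\rho=0$.
\end{definition}

In the latter case $h$ is a positive constant. Otherwise it increases strictly from $-\infty$ to a positive limit. Thus $\rho$ is well defined, and
\begin{equation}\label{h}
h(x)>0\quad\text{for all } x>\rho .
\end{equation}

Section~\ref{main} contains the theorem and its proof. Section~\ref{examples} illustrates the count with two examples.

\section{Main result}\label{main}

\begin{theorem}[Melman]\label{thm}
Let $q_0,\dots,q_n$ be scalar polynomials with $\deg q_j=j$, and let $r_{1j},\dots,r_{jj}$ be the zeros of $q_j$. Let $\gamma>0$, and suppose that for each $j=1,\dots,n$ there are numbers $\alpha_i^{(j)}\ge0$ with $\sum_{i=1}^j\alpha_i^{(j)}\le\gamma$ such that
\begin{equation}\label{hyp}
\left|\frac{q_{j-1}(z)}{q_j(z)}\right|\le\sum_{i=1}^j\frac{\alpha_i^{(j)}}{|z-r_{ij}|}
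\qquad\text{whenever } q_j(z)\ne0 .
\end{equation}
Let $P=\sum_{j=0}^nA_jq_j$, where $A_j\in\C^{m\times m}$ and $A_n$ is nonsingular, and let $\rho$ be the Cauchy radius of $\sum_{j=0}^nA_jz^j$. Then every eigenvalue of $P$ lies in
\[
\cR=\bigcup_{1\le i\le j\le n}\{z\in\C:|z-r_{ij}|\le\gamma\rho\},
\]
a union of at most $n(n+1)/2$ disks. A connected component of $\cR$ that contains $s$ zeros of $q_n$ contains exactly $ms$ eigenvalues of $P$.
\end{theorem}

\noindent{\bf Proof.} For $0\le t\le1$, put $P_t=A_nq_n+t\sum_{j<n}A_jq_j$, so that $P_1=P$.

\medskip
\emph{Inclusion.} Let $z\notin\cR$, so that $x=\min_{i,j}|z-r_{ij}|/\gamma>\rho$ and no $q_j$ vanishes at $z$. The right-hand side of~(\ref{hyp}) is at most $1/x$, whence $|q_j(z)|\le x^{j-n}|q_n(z)|$ for all $j$. For every unit vector $v$ we have $\|A_nv\|\ge\|A_n^{-1}\|^{-1}$, and therefore, by~(\ref{h}),
\begin{equation}\label{est}
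\|P_t(z)v\|\ \ge\ \|A_n^{-1}\|^{-1}|q_n(z)|-\sum_{j<n}\|A_j\|\,|q_j(z)|\ \ge\ |q_n(z)|\,h(x)\ >\ 0 .
\end{equation}
So, for every $t$, all zeros of $\det P_t$ lie in $\cR$.

\medskip
\emph{Count.} Let $K$ be a component of $\cR$ and let $L=\cR\setminus K$. Both are finite unions of closed disks, hence compact ($L$ may be empty). Since $\deg q_j<n$ for $j<n$, all the polynomials $\det P_t$ have degree $N=mn$ and the same leading coefficient $c$. Identify polynomials with their coefficient vectors, and for $k=0,\dots,N$ define
\[
F_k=\bigl\{\,c\,(z-\lambda_1)\cdots(z-\lambda_N)\ :\ (\lambda_1,\dots,\lambda_N)\in K^k\times L^{N-k}\,\bigr\}.
\]
Each $F_k$ is a continuous image of a compact set, hence closed. The $F_k$ are disjoint, because a member of $F_k$ has exactly $k$ zeros in $K$. By the first paragraph, the continuous path $t\mapsto\det P_t$ lies in $F_0\cup\dots\cup F_N$. Being connected, it lies in a single $F_k$. Thus $\det P$ has as many zeros in $K$ as $\det P_0=(\det A_n)\,q_n^m$, namely $ms$. \qed

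\bigskip
The Newton basis $q_j(z)=(z-a_1)\cdots(z-a_j)$ satisfies~(\ref{hyp}) with $\gamma=1$, since $q_{j-1}/q_j=1/(z-a_j)$. When all the nodes $a_j$ are zero, the theorem becomes the matrix version of Cauchy's bound, $|z|\le\rho$ (see~\cite{HT}). That bound is quoted as a preliminary in~\cite{Melman}; here it comes out as a special case.

The count makes no use of the shape of $\cR$. It therefore applies also to the set
\[
\mathcal S=\Bigl\{z\in\C:\ \|A_n^{-1}\|^{-1}|q_n(z)|\le\sum_{j<n}\|A_j\|\,|q_j(z)|\Bigr\},
\]
whose defining inequality is an intermediate step in~\cite{Melman}. By~(\ref{est}), $\mathcal S$ is a closed subset of $\cR$ that contains the zeros of every $\det P_t$. So whenever $\mathcal S$ is split into two disjoint compact sets, each holds $m$ eigenvalues of $P$ for every zero of $q_n$ in it.

\section{Examples}\label{examples}

{\bf Example 1.} This example shows why it pays to avoid contours. Take the Newton basis whose eleven nodes are $0$ and the ten roots of $z^{10}=3^{10}$, and let
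\[
P(z)=Iq_{11}(z)+A_0=z(z^{10}-3^{10})I+A_0,\qquad\|A_0\|=1 .
\]
Then $\gamma=\rho=1$, and $\cR$ consists of the unit disks about the nodes. The ten outer disks lie in $|z|\ge2$. They cover the circle $|z|=3$, because each of its points is within $3\pi/10<1$ of a node. Hence $\cR$ has two components: a ring, and the disk $|z|\le1$ in its hole. Theorem~\ref{thm} places $10m$ eigenvalues in the ring and $m$ in the disk.

The boundary of the ring is not a simple closed curve, and any such curve that encloses the ring encloses the central disk too. A proof by Rouch\'e's theorem can be repaired by treating the holes separately. The proof above needs no such step.

\medskip
\noindent{\bf Example 2.} A component may contain no eigenvalues at all. One of the mass-spring problems treated in~\cite{Melman} is $P(z)=Iz^2+Tz+8T$, with $T=\operatorname{tridiag}(-1,3,-1)$ and $m=50$. In the basis used there,
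\[
q_0=1,\qquad q_1=z+8,\qquad q_2=z^2+3z+24,
\]
we have $P=Iq_2+(T-3I)q_1$, so $\rho=2$ in the $1$-norm. The zeros $(-3\pm i\sqrt{87})/2$ of $q_2$ are at distance $\sqrt{87}$ from each other and at distance $8$ from the zero $-8$ of $q_1$. Both residues of $q_1/q_2$ therefore have modulus $8/\sqrt{87}$, and~(\ref{hyp}) holds with $\gamma=16/\sqrt{87}>1$. The three disks have radius $32/\sqrt{87}<4$ and are disjoint. The two centered at the zeros of $q_2$ contain $50$ eigenvalues each, and the third contains none.

\bigskip
\noindent{\bf Summary}\\
Melman's theorem follows from one estimate and one observation. The estimate confines the eigenvalues to $\cR$ throughout the deformation of $A_nq_n$ into $P$. The observation is that the possible eigenvalue counts correspond to disjoint compact sets of polynomials, and a path cannot pass from one of these to another while staying in their union.

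\begin{thebibliography}{11}

\bibitem{BH}
Bindel, D. and Hood, A.
\emph{Localization theorems for nonlinear eigenvalue problems.}
SIAM J. Matrix Anal. Appl., 34 (2013), 1728--1749.

\bibitem{BNS}
Bini, D.A., Noferini, V., and Sharify, M.
\emph{Locating the eigenvalues of matrix polynomials.}
SIAM J. Matrix Anal. Appl., 34 (2013), 1708--1727.

\bibitem{CM}
\'Curgus, B. and Mascioni, V.
\emph{Roots and polynomials as homeomorphic spaces.}
Expo. Math., 24 (2006), 81--95.

\bibitem{G}
Gerschgorin, S.
\emph{\"Uber die Abgrenzung der Eigenwerte einer Matrix.}
Izv. Akad. Nauk SSSR (1931), 749--754.

\bibitem{HM}
Harris, G. and Martin, C.
\emph{The roots of a polynomial vary continuously as a function of the coefficients.}
Proc. Amer. Math. Soc., 100 (1987), 390--392.

\bibitem{HT}
Higham, N.J. and Tisseur, F.
\emph{Bounds for eigenvalues of matrix polynomials.}
Linear Algebra Appl., 358 (2003), 5--22.

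\bibitem{LZ}
Li, C.-K. and Zhang, F.
\emph{Eigenvalue continuity and Ger\v{s}gorin's theorem.}
Electron. J. Linear Algebra, 35 (2019), 619--625.

\bibitem{Pellet}
Melman, A.
\emph{Generalization and variations of Pellet's theorem for matrix polynomials.}
Linear Algebra Appl., 439 (2013), 1550--1567.

\bibitem{Melman}
Melman, A.
\emph{Eigenvalue bounds for matrix polynomials in generalized bases.}
Math. Comp., 87 (2018), 1935--1948. Our references to its contents are to the preprint arXiv:1602.08673.

\bibitem{RS}
Rahman, Q.I. and Schmeisser, G.
\emph{Analytic Theory of Polynomials.}
Oxford University Press, Oxford, 2002.

\bibitem{TM}
Tisseur, F. and Meerbergen, K.
\emph{The quadratic eigenvalue problem.}
SIAM Rev., 43 (2001), 235--286.

\end{thebibliography}
\end{document}
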